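# The Adaptive k-Meteorologists Problem with Overlapping Classes: Fractional Covers, Exact Constants, and Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper strengthens in three ways the theorem of Diuk, Li and Leffler (2009) on KWIK-learning a union of $k$ hypothesis classes. First, their bound pays for every class in full. We replace that sum by the cost of any *fractional cover* of the union, and show that this is the right charge for the sub-algorithms under every pattern of overlap. Second, we find the worst-case sample complexity of the original problem, including its leading constant. If the $i$-th class is learned to accuracy $\alpha<\epsilon/2$ with $b_i$ abstentions, the complexity is
$$(1+o(1))\left(\sum_{i=1}^k b_i+\frac{k\ln(1/\delta)}{-\ln\big(1-4(\epsilon-2\alpha)^2\big)}\right)$$
as $\delta\to0$, uniformly in $k\ge2$, the $b_i$, $\alpha$ and $\epsilon\le1/4$. Third, our algorithm predicts distributions on any finite label set, with an overhead independent of the number of labels. In structure learning with in-degree $D$, the fractional bound reduces the cost per candidate parent set from exponential to polynomial in $D$.

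## 1. Introduction

Suppose that a town employs $k$ apprentice meteorologists, each trained in a different theory of the weather. An apprentice sometimes declines to forecast and asks to see the outcome. You must combine their reports into a forecast that is accurate whenever you give one. Now suppose that the theories overlap, so that whatever the true climate is, half of them can describe it. Must you still pay for the training of all $k$ apprentices? And if the theories do not overlap, exactly how many observations does it take to settle their disagreements?

Diuk et al. (2009) formalized the combination task as the *Adaptive $k$-Meteorologists Problem*, in the KWIK framework of Li et al. (2008). Given sub-algorithms with sample complexities $\zeta_i$, their main theorem learns the union of the classes with sample complexity
$$O\left(\frac{k}{\epsilon^2}\ln\frac k\delta\right)+\sum_{i=1}^k\zeta_i\left(\frac\epsilon8,\frac{\delta}{k+1}\right).\tag{1}$$
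The result reappears as the noisy union algorithm of Li et al. (2011) and is used by Guo and Brunskill (2017). We know of no better published bound for general sub-algorithms.

Our first contribution concerns the sum in (1). Let $u_i\ge0$ be weights such that, for each concept in the union, the classes containing it have total weight at least one. For deterministic sub-algorithms we obtain the bound
$$O\left(\sum_{i=1}^k u_i\left[\zeta_i\left(\frac\epsilon4,\frac\delta4\right)+\frac1{\epsilon^2}\ln\frac2\delta\right]\right).$$
In the example above, $u_i=2/k$ is admissible, so one pays for only a constant number of average apprentices.

The second contribution is an asymptotically exact solution of the original problem, where no overlap is promised. We determine the coefficients of both terms, and show that $\epsilon/2$ is the threshold for the accuracy required of the sub-algorithms. The upper bound has no $\ln k$ factor, so it also corrects the lower bound stated by Diuk et al.

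Third, we apply the fractional bound to a probability that depends on $D$ unknown variables out of $n$. Bound (1) gives a leading factor $2^D\binom nD$. We reduce it to $\sqrt D\binom nD$, and prove that $\binom nD$ is necessary.

## 2. KWIK Learning Probabilistic Concepts

Let $Z$ be a finite label set, $Y$ the set of distributions on $Z$, and $d$ the total variation distance. A concept is a map $h:X\to Y$. When $Z=\{0,1\}$, we identify a distribution with the probability of label 1. Then $d(p,q)=|p-q|$, and concepts are the probabilistic concepts of Kearns and Schapire (1994). We write $[k]=\{1,\dots,k\}$, $v_+=\max(v,0)$ and $w(I)=\sum_{i\in I}w_i$.

### 2.1. The KWIK Model

The environment fixes a target $h^*$ in a known class $H$. Each timestep then has three parts:

- The environment chooses $x_t\in X$. It may use the target, all earlier inputs, outputs and labels, and its own randomness.
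- The learner either predicts some $\hat y_t\in Y$ or abstains, which is written $\perp$.
- After an abstention, a fresh label $z_t\sim h^*(x_t)$ is revealed.

A learner has *sample complexity $N$ at $(\epsilon,\delta)$* if, for every target and environment, both of the following hold with probability at least $1-\delta$:

1. Every prediction satisfies $d(\hat y_t,h^*(x_t))<\epsilon$.
2. There are at most $N$ abstentions.

Otherwise we say that the run *fails*. Our lower bounds allow randomized learners.

### 2.2. The Adaptive k-Meteorologists Problem with Overlap

We are given classes $H_1,\dots,H_k$ and sub-algorithms $\mathcal A_1,\dots,\mathcal A_k$, and must learn $H=\bigcup_iH_i$. On targets in $H_i$, the sub-algorithm $\mathcal A_i$ has integer sample complexity $\zeta_i(\alpha,\delta)$. Nothing is assumed about it on other targets.

For sub-algorithms we require only the weak inequality $d\le\alpha$. The non-adaptive problem, with $k$ known concepts, is then the case $\alpha=0$, $\zeta_i=0$.

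A *fractional cover* is a vector $u\in[0,\infty)^k$ such that
$$\sum_{i:\,h\in H_i}u_i\ge1\qquad\text{for every }h\in H.$$
The all-ones vector is always a fractional cover. Throughout, $0\le2\alpha<\epsilon<1/2$, and
$$\eta=\epsilon-2\alpha,\qquad J=-\ln(1-4\eta^2),\qquad \beta=\ln\frac{1+2\eta}{1-2\eta}.$$
For small $\eta$, we have $J\approx4\eta^2$ and $\beta\approx4\eta$.

### 2.3. Solution

We keep one score for each meteorologist, the logarithm of the capital won by betting against it. An accurate meteorologist is unlikely ever to have a large score. When the forecasts disagree, we choose bets whose weighted total gain is positive *whichever label occurs*.

Betting against two forecasters so that one of them is discredited is the idea behind the game-theoretic form of Jeffreys's law (Vovk, 2007; Dawid & Vovk, 2009). Obtaining simultaneous total variation tests from the minimax theorem is an idea of Bousquet et al. (2019). We combine these with a weighting scheme that charges each abstention partly to training and partly to betting.

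A *bet* against a forecast $p_i\in Y$ consists of $\lambda_i\in[0,4\eta]$ and a function $g_i:Z\to[0,\lambda_i]$. Its payoff on label $z$ is
$$\pi_i(z)=g_i(z)-\langle p_i,g_i\rangle-\alpha\lambda_i-\lambda_i^2/8.$$

Give the meteorologists weights $w_i\ge0$. Among those not yet removed, let $B$ be the set that abstain on the current input and $P$ the set that predict. Put $s=1-w(B)$. The largest gain that we can guarantee is
$$G=\max_{\text{bets}}\ \min_{z\in Z}\ \sum_{i\in P}w_i\pi_i(z)\ \ge0.\tag{2}$$
Call $y\in Y$ *safe* if
$$w\big(\{i\in P:d(y,p_i)\ge\epsilon-\alpha\}\big)<s.$$

Set $c=4$ if the labels are binary or all weights equal one, and $c=2$ otherwise. The analysis constructs a safe forecast whenever $G<c\eta^2s$. Computing (2) is a convex program in $O(k|Z|)$ variables.

**Algorithm 1** The Weighted Meteorologists Algorithm.

*Input:* $\epsilon$, $\alpha$, weights $w_i$, budgets $b_i$, a threshold $L>0$, and the sub-algorithms. Initially $R=[k]$ and all scores $S_i$ are zero. On each input $x_t$:

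1. Obtain the output $p_i$ of $\mathcal A_i$ for every $i\in R$.
2. Remove from $R$ every $i$ that has $p_i=\perp$ and has already received $b_i$ labels.
3. Set $B=\{i\in R:p_i=\perp\}$, $P=R\setminus B$ and $s=1-w(B)$. Compute $G$ and optimal bets in (2).
4. **If** $G<c\eta^2s$, predict a safe forecast. Restore each $\mathcal A_i$ with $i\in B$ to its state before Line 1.
5. **Otherwise**, output $\perp$ and send $z_t$ to each $\mathcal A_i$ with $i\in B$. For each $i\in P$, add $\pi_i(z_t)$ to $S_i$, and remove $i$ from $R$ if $S_i\ge L$.

Line 4 can predict while some sub-algorithms are still asking for a label. This is how the algorithm avoids paying $\sum_i\zeta_i$.

### 2.4. Analysis

We give the upper bounds first and the lower bounds afterwards. Two standard inequalities are used:

- *Hoeffding's lemma* (Hoeffding, 1963): if $V\in[0,\lambda]$, then $\mathbb E e^{V-\mathbb EV}\le e^{\lambda^2/8}$.
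- *Ville's inequality* (Ville, 1939): a nonnegative supermartingale that starts at 1 ever reaches $e^L$ with probability at most $e^{-L}$.

**Theorem 1** *Let the sub-algorithms be deterministic, let $u$ be a fractional cover, and let $\gamma,\delta\in(0,1)$. Run each $\mathcal A_i$ at $(\alpha,\gamma\delta/2)$, and set*
$$w_i=\frac{u_i}{1-\gamma},\qquad b_i=\zeta_i\left(\alpha,\frac{\gamma\delta}2\right),\qquad L=\ln\frac2{\gamma\delta}.$$
*Then the sample complexity of Algorithm 1 at $(\epsilon,\delta)$ is at most*
$$\frac1{1-\gamma}\sum_{i=1}^ku_i\left[\zeta_i\left(\alpha,\frac{\gamma\delta}2\right)+\frac{\ln\frac2{\gamma\delta}+4\eta}{c\,\eta^2}\right].$$

**Proof:** We compute $G$, construct safe forecasts, count abstentions, and then prove accuracy.

*Step 1: the value of the bets.* Define
$$\varphi(v)=\max_{0\le\lambda\le4\eta}(\lambda v-\lambda^2/8).$$
This function vanishes for $v\le0$ and has derivative $4\min(v,\eta)$ for $v\ge0$. Also $\varphi(\eta)=2\eta^2$, and $\varphi(v)\ge4\eta v-2\eta^2$ for all $v$.

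The minimum over labels in (2) equals the minimum over $q\in Y$ of the expected gain under $q$. That expectation is linear in $q$ and concave and continuous in the bets, and both range over compact convex sets. By the minimax theorem we may exchange the maximum and the minimum. For fixed $\lambda_i$, the maximum of $\langle q-p_i,g_i\rangle$ is $\lambda_i d(q,p_i)$. Therefore
$$G=\min_{q\in Y}\sum_{i\in P}w_i\,\varphi\big(d(q,p_i)-\alpha\big).\tag{3}$$

*Step 2: a safe forecast exists in Line 4.* Suppose $G<c\eta^2s$, so that $s>0$. Let $q$ attain (3). There are three cases.

(a) Suppose $c=2$. Each $i$ with $d(q,p_i)\ge\epsilon-\alpha=\alpha+\eta$ contributes at least $2\eta^2w_i$ to (3). These indices have total weight less than $s$, so $q$ is safe.

(b) Suppose all weights equal one. Then $B=\emptyset$ and $s=1$. If $P$ is empty, every forecast is safe, and if $P=\{i\}$, then $p_i$ is safe. Otherwise let $d_1\ge d_2$ be the two largest of the distances $d(q,p_i)$. We have
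$$4\eta^2>G\ge4\eta(d_1+d_2-2\alpha)-4\eta^2,$$
so $(d_1+d_2)/2<\alpha+\eta$. Move $q$ a distance $(d_1-d_2)/2$ along the segment towards a farthest forecast. The resulting point is within $(d_1+d_2)/2$ of every $p_i$, so it is safe.

(c) Suppose the labels are binary, and assume that no forecast is safe. For $v>0$ define
$$U(v)=w(\{i\in P:p_i-q-\alpha\ge v\}),\qquad V(v)=w(\{i\in P:q-p_i-\alpha\ge v\}).$$
For $|r|<\eta$, the projection of $q+r$ onto $[0,1]$ is unsafe. Projection does not increase the distance to any $p_i$, so $U(\eta+r)+V(\eta-r)\ge s$. Since $\varphi'(\eta\pm r)\ge4(\eta-|r|)$,
$$
\begin{aligned}
G&=\int_0^\infty\varphi'(v)\big(U(v)+V(v)\big)\,dv\\
&\ge\int_{-\eta}^{\eta}4(\eta-|r|)\big(U(\eta+r)+V(\eta-r)\big)\,dr\ \ge\ 4\eta^2s.
\end{aligned}
$$
This is a contradiction. A safe forecast can be found by sliding a window over the sorted $p_i$.

*Step 3: the number of abstentions.* Every payoff is at most $4\eta$, and a score is frozen once it reaches $L$. Hence $S_i\le L+4\eta$ at all times.

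An abstention at time $t$ increases $\sum_{i\in[k]}w_iS_i$ by at least $G_t\ge c\eta^2s_t$. Moreover, each $i$ belongs to $B_t$ in at most $b_i$ abstentions. Summing the identity $1=w(B_t)+s_t$ over the first $T$ abstentions gives
$$T\le\sum_iw_ib_i+\frac{L+4\eta}{c\,\eta^2}\sum_iw_i.\tag{4}$$
This holds in every run, and it is the stated bound.

*Step 4: accuracy.* Let $I^*=\{i:h^*\in H_i\}$, and write $\delta_0$ for the confidence parameter of the sub-algorithms. Call $i\in I^*$ *good* if it is never removed and all its predictions are $\alpha$-accurate. We claim that
$$\Pr(i\text{ is not good})\le\delta_0+e^{-L}.\tag{5}$$

Say that $\mathcal A_i$ *errs* when it makes a prediction that is not $\alpha$-accurate or is removed in Line 2. Consider the following environment for $\mathcal A_i$ alone. It simulates the original environment and the rest of Algorithm 1, draws for itself the labels not sent to $\mathcal A_i$, and omits the queries to $\mathcal A_i$ that Line 4 would undo. It can recognize those queries in advance, because $\mathcal A_i$ is deterministic. This is a valid KWIK run, and it fails if $\mathcal A_i$ errs. Thus $\mathcal A_i$ errs with probability at most $\delta_0$.

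Bets are chosen before the label is drawn. If $d(p_i,h^*(x_t))\le\alpha$, then $\langle h^*(x_t)-p_i,g_i\rangle\le\alpha\lambda_i$. Hoeffding's lemma then shows that the conditional expectation of $e^{\pi_i(z_t)}$ is at most 1. So $e^{S_i}$, frozen when $\mathcal A_i$ first errs, is a nonnegative supermartingale. Ville's inequality proves (5).

With our parameters, the right side of (5) is $\gamma\delta$. By Markov's inequality, with probability at least $1-\delta$ the good indices have weight at least $(1-\gamma)w(I^*)=u(I^*)\ge1$.

On this event, at every timestep the good indices in $P$ have weight at least $1-w(B)=s$. A safe forecast is therefore at distance less than $\epsilon-\alpha$ from the forecast of some good index. By the triangle inequality, its error is less than $\epsilon$. □

For example, if every concept lies in at least $r$ classes, the cover $u_i=1/r$ divides both terms by $r$. Discarding redundant classes cannot achieve this in general. If every $r$-subset of $[k]$ is the membership set of some concept, a subfamily that covers $H$ needs $k-r+1$ classes. Sampling a random subfamily is another option, but it loses a factor $\ln(1/\delta)$.

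We next specialize to unit weights, which is the setting of (1).

**Theorem 2** *Let the sub-algorithms be deterministic or randomized. Let $\delta=\delta_0+\delta_1<1$, $b_i=\zeta_i(\alpha,\delta_0)$ and $L=\ln(1/\delta_1)$. For every finite label set, $H$ can be learned at $(\epsilon,\delta)$ with sample complexity at most*
$$\sum_ib_i+\frac{k(L+4\eta)}{4\eta^2}.$$
*For binary labels, it can also be learned with sample complexity at most*
$$\sum_ib_i+\frac{k(L+\beta)}{J}.$$

**Proof:** Run Algorithm 1 with $w_i=1$. If $B\ne\emptyset$, then $s\le0$ and the algorithm abstains. No query is ever undone, so (5) holds for randomized sub-algorithms too. A single good index has weight one. The first bound now follows from (4), and from (5) applied to one fixed $i\in I^*$.

For the second bound, we change the prediction rule and the bets. If $B\ne\emptyset$, abstain and train without betting. If $R$ is empty, predict anything. Otherwise let $p_i$ and $p_j$ be the largest and smallest forecasts, and let $\mu$ be their midpoint. If $p_i-p_j<2(\epsilon-\alpha)$, predict $\mu$, which is safe.

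In the remaining case, $p_i-\alpha\ge\mu+\eta$ and $p_j+\alpha\le\mu-\eta$. Abstain, and update only $S_i$ and $S_j$, using
$$
\begin{aligned}
\pi_i(z)&=-\beta z-\ln C_i, & C_i&=1-(\mu+\eta)(1-e^{-\beta}),\\
\pi_j(z)&=\beta z-\ln C_j, & C_j&=1+(\mu-\eta)(e^{\beta}-1).
\end{aligned}
$$
If $p_i$ is $\alpha$-accurate, the label has mean at least $\mu+\eta$, so $\mathbb Ee^{\pi_i(z)}\le1$. The same reasoning applies to $j$. Hence (5) still holds.

Since $C_i\ge e^{-\beta}$ and $C_j\ge1$, both payoffs are at most $\beta$. Direct multiplication gives
$$C_iC_j=\frac{(1-4\eta^2)^2-4\eta^2(1-2\mu)^2}{1-4\eta^2}\le e^{-J}.$$
So each betting round increases $\sum_lS_l$ by at least $J$, while every score stays below $L+\beta$. There are at most $k(L+\beta)/J$ betting rounds and at most $\sum_ib_i$ training rounds. □

For $k$ known concepts we may take $\alpha=\delta_0=0$, which gives $O(k\epsilon^{-2}\ln(2/\delta))$. Thus the lower bound $\Omega(k\epsilon^{-2}\ln(k/\delta))$ in Theorem 2 of Diuk et al. (2009) is false when $\delta$ is fixed and $k$ grows. Only the target has to survive, so the failure probability need not be divided among the $k-1$ eliminations. A similar logarithm is avoidable in best-arm identification (Even-Dar et al., 2006).

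The next theorem supplies a lower bound that matches Theorem 2 in its leading constant.

**Theorem 3** *Let $k\ge2$, $0\le2\alpha<\epsilon\le1/4$, $\delta\in(0,1)$ and $L=\ln(1/\delta)$. There are binary classes $H_1,\dots,H_k$ with $\zeta_i(\alpha,0)=0$ such that every learner for their union has sample complexity*
$$N\ge\frac{kL-3\sqrt{kL}-3}{J}$$
*at $(\epsilon,\delta)$. When $\alpha=0$, each class is a single concept.*

**Proof:** The inputs are the triples $x=(i,j,\nu)$ with $i\ne j$ in $[k]$ and $\nu\in\mathbb N$. Let $\sigma_l(x)$ be $1$ if $l=i$, $-1$ if $l=j$, and $0$ otherwise. The class $H_l$ consists of all concepts that are everywhere within $\alpha$ of $\frac12+(\epsilon-\alpha)\sigma_l$. Always predicting this function shows that $\zeta_l(\alpha,0)=0$.

Fix $\theta\in(0,1)$ and an integer $m\ge1$. Define a random target in $H_l$ by choosing, independently at each $x$, the value $\frac12+\epsilon\sigma_l(x)$ with probability $\theta$ and the value $\frac12+\eta\sigma_l(x)$ otherwise. Its mean is $\frac12+\eta'\sigma_l(x)$, where $\eta'=\eta+2\alpha\theta$. Let $J'$ and $\beta'$ be $J$ and $\beta$ with $\eta'$ in place of $\eta$. We may assume that $N$ is an integer.

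*Step 1: the environment.* The environment keeps a set $R$, initially $[k]$, and the numbers
$$\ell_l=\sum_{\text{labeled }(x,z)}\ln\big(1+2\eta'\sigma_l(x)(2z-1)\big),\qquad l\in[k].$$
At the start of each stage it picks $i\in R$ with the largest $\ell_i$ and another index $j\in R$, using fixed rules. It presents fresh inputs $(i,j,\nu)$ until the learner either abstains or has made $2m$ predictions in the stage. In the latter case, it removes $i$ from $R$ if at least $m$ of those predictions were at most $1/2$, and removes $j$ otherwise.

The process stops when $|R|=1$, or at abstention number $N+1$, before its label is drawn. It has at most $N+k$ stages and at most $N$ labels. Let $F=[k]\setminus R$ in the first case and $F=[k]$ in the second.

*Step 2: change of measure.* Let $\mathbb P_l$ be the law of the transcript under the random target in $H_l$, and $\mathbb Q$ its law when all labels are fair coins. No input is repeated, and the environment uses only the transcript. Hence $d\mathbb P_l/d\mathbb Q=e^{\ell_l}$.

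Given the transcript, the target values at unlabeled inputs retain their independent prior laws. If $l$ was removed, the learner made at least $m$ predictions, each of which has error at least $\epsilon$ when the value at its input is $\frac12+\epsilon\sigma_l(x)$. If there were $N+1$ abstentions, the run has certainly failed. Consequently
$$\mathbb P_l(l\in F)\le\delta':=\frac{\delta}{1-(1-\theta)^m}.$$
Summing over $l$ gives
$$k\delta'\ge\mathbb E_{\mathbb Q}\sum_{l\in F}e^{\ell_l}.\tag{6}$$

Define the lead of the best remaining index by
$$\Gamma=\max_{i\in R}\Big(\ell_i-\max_{r\in[k]\setminus\{i\}}\ell_r\Big)_+.$$
We claim that, when the process stops,
$$\sum_{l\in F}e^{\ell_l}\ge k\exp\left(\frac{\sum_{l\in[k]}\ell_l-\Gamma-\ln4}{k}\right).\tag{7}$$
If $F=[k]$, this follows from the inequality of arithmetic and geometric means. Otherwise $R=\{i\}$, and the largest term on the left is at least $e^{\ell_i-\Gamma}$. Split that term into two halves and apply the same inequality to the resulting $k$ terms.

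Each label decreases $\sum_l\ell_l$ by exactly $J'$. So (6), (7) and Jensen's inequality give
$$k\ln(1/\delta')\le J'N+\mathbb E_{\mathbb Q}\Gamma+\ln4.\tag{8}$$

*Step 3: the lead is small.* Put $\Psi=(\Gamma-\beta')_+^2$. Removing an index from $R$ cannot increase $\Psi$. A label changes every difference $\ell_i-\ell_r$, and therefore $\Gamma$, by at most $\beta'$.

If $\Gamma<\beta'$ before a label, then $\Psi$ increases by at most $\beta'^2$.

If $\Gamma\ge\beta'$, then the index attaining $\Gamma$ is the index $i$ of the current stage, and $\ell_i$ is still maximal after the label. Let $r$ maximize $\ell_r$ over $[k]\setminus\{i\}$ before the label, and let $\xi$ be the change in $\ell_i-\ell_r$. The new lead is at most $\Gamma+\xi$. Under $\mathbb Q$, the conditional mean change of $\ell_i$ is $-J'/2$, while that of $\ell_r$ is $-J'/2$ or $0$. Thus $\mathbb E\xi\le0$ and $|\xi|\le\beta'$. The conditional mean of the new $\Psi$ is therefore at most
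$$\mathbb E(\Gamma-\beta'+\xi)^2\le\Psi+\beta'^2.$$

There are at most $N$ labels, so at the end $\mathbb E_{\mathbb Q}\Psi\le N\beta'^2$. It follows that $\mathbb E_{\mathbb Q}\Gamma\le\beta'(1+\sqrt N)$.

*Step 4: limits.* Substitute this into (8). Letting $m\to\infty$ and then $\theta\to0$ yields
$$kL\le JN+\beta(1+\sqrt N)+\ln4.$$
As a function of $\eta\in[0,1/4]$, $\beta$ is convex with endpoint values $0$ and $\ln 3$. Hence $\beta\le4\eta\ln3$. This gives $\beta\le\ln3$ and, since $J\ge4\eta^2$, also $\beta\le3\sqrt J$. If $JN\ge kL$, we are done. Otherwise $kL\le JN+3\sqrt{kL}+\ln12$, and $\ln12<3$. □

When $kL\ge15$, this lower bound tends to infinity as $\alpha$ increases to $\epsilon/2$. So no general bound can use sub-algorithms of accuracy only $\epsilon/2$, whereas Theorem 2 accepts every smaller value. A factor of two also arises in agnostic KWIK learning (Szita & Szepesvári, 2011) and in improper density estimation (Bousquet et al., 2019).

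We turn to the training cost. An *overlap pattern* is a nonempty family $\mathcal I$ of nonempty subsets of $[k]$. Classes *obey* $\mathcal I$ if, for every $h\in H$, the set $\{i:h\in H_i\}$ contains a member of $\mathcal I$. For integer budgets $b_i\ge0$, let
$$\tau=\min\Big\{\sum_iu_ib_i:\ u\ge0,\ u(I)\ge1\text{ for all }I\in\mathcal I\Big\}.$$
Every feasible $u$ is a fractional cover of such classes. Theorem 1 therefore gives sample complexity $\tau/(1-\gamma)$, plus an overhead bounded independently of the budgets.

**Theorem 4** *For every overlap pattern and all budgets, there are binary classes that obey the pattern and have deterministic sub-algorithms with $\zeta_i(0,0)\le b_i$, such that for $\delta\le1/4$ every learner for their union has sample complexity at least $(1-4\delta)(\tau-k)$.*

**Proof:** By linear programming duality, $\tau$ is the maximum of $\sum_Iy_I$ over $y\ge0$ satisfying $\sum_{I\ni i}y_I\le b_i$ for all $i$. A basic optimal solution has at most $k$ nonzero entries. Create $\lfloor y_I\rfloor$ inputs of type $I$ for each $I\in\mathcal I$. The number $M$ of inputs is at least $\tau-k$.

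Let $H_i$ contain the zero concept and the indicator of each input whose type contains $i$. These classes obey $\mathcal I$. At most $b_i$ inputs have a type containing $i$, and one abstention on each of them learns $H_i$ exactly.

Present every input once, with target zero. At a given input $x$, the learner predicts a value below $\epsilon$ with probability at most $\delta$. Indeed, the preceding history has the same law under the indicator of $x$, for which that prediction is inaccurate. By Markov's inequality, more than $4\delta M$ accurate predictions occur with probability at most $1/4$.

Let $E$ be the event that the run does not fail and contains at most $4\delta M$ predictions. Then $\Pr(E)\ge1-\delta-1/4\ge1/2$. On $E$ there are at least $(1-4\delta)M$ abstentions, which proves the bound. □

The two lower bounds can be enforced in the same run.

**Corollary 5** *Let $k\ge2$ and $0\le2\alpha<\epsilon\le1/4$. Let $N^*$ be the largest optimal sample complexity at $(\epsilon,\delta)$ among unions of binary classes satisfying $\zeta_i(\alpha,\delta/2)\le b_i$. As $\delta\to0$, uniformly in all other parameters,*
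$$N^*=(1+o(1))\left(\sum_ib_i+\frac{k\ln(1/\delta)}{J}\right).$$

**Proof:** The upper bound is Theorem 2 with $\delta_0=\delta_1=\delta/2$, since $\beta\le\ln3$.

For the lower bound, let $X_1$ be the input set of Theorem 4 for the pattern $\{\{1\},\dots,\{k\}\}$, so that $M=\sum_ib_i$. Let $X_2$ be the input set of Theorem 3. On their disjoint union, let $H_i$ consist of the concepts whose two restrictions belong to the respective $i$-th classes. Then $\zeta_i(\alpha,0)\le b_i$.

Take a learner with sample complexity $N$, and present $X_1$ first. For all targets that vanish on $X_1$, this part of the run has the same law, and the event $E$ above has probability at least $1/2$. Conditioning the learner's state on $E$ gives a randomized learner on $X_2$ with sample complexity $N-(1-4\delta)M$ at $(\epsilon,2\delta)$. With $L'=\ln(1/(2\delta))$, Theorem 3 gives
$$N\ge(1-4\delta)\sum_ib_i+\frac{kL'-3\sqrt{kL'}-3}{J}.\qquad\square$$

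## 3. Structure Learning in Factored-state MDPs

In a dynamic Bayes network with $n$ binary factors and in-degree $D$, each factor's transition probability under a given action depends on at most $D$ factors. Let $H_{n,D}$ be the class of all functions $\{0,1\}^n\to[0,1]$ that depend on at most $D$ coordinates.

The learner of Strehl et al. (2007) has sample complexity quadratic in $\binom nD$. Diuk et al. (2009) assign one meteorologist to each candidate parent set. Each meteorologist fills a table with $2^D$ entries, so (1) gives
$$O\left(\frac{2^D\binom nD}{\epsilon^2}\left(D+\ln\binom nD+\ln\frac1\delta\right)\right).$$

### 3.1. Overlapping Parent Sets

We assign one meteorologist to each set $T$ of $2D$ coordinates. Its class $H_T$ consists of the members of $H_{n,D}$ that depend only on $T$. Its sub-algorithm keeps a table with $4^D$ entries. At parameters $(\alpha,\delta_0)$, it abstains until the relevant entry has
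$$\left\lceil\frac{\ln(2\cdot4^D/\delta_0)}{2\alpha^2}\right\rceil$$
labels, and afterwards predicts their mean.

The tables are larger than before, but many meteorologists are now correct at once. Strehl et al. (2007) and Guo and Brunskill (2017) also use sets of twice the in-degree, in order to test candidate parent sets. Here their purpose is to create overlap.

### 3.2. Analysis

**Theorem 6** *Let $1\le D\le n/2$, $\epsilon\le1/8$ and $\delta\le1/4$. Algorithm 1 learns $H_{n,D}$ with sample complexity*
$$O\left(\frac{\sqrt D\binom nD}{\epsilon^2}\left(D+\ln\frac1\delta\right)\right).$$
*Every learner for this class has sample complexity $\Omega\big(\binom nD\epsilon^{-2}\ln(1/\delta)\big)$.*

**Proof:** For a target in $H_T$, the successive labels of a table entry can be drawn in advance as independent coins with a common mean. Hoeffding's inequality and a union bound give
$$\zeta_T(\alpha,\delta_0)=O\big(4^D\alpha^{-2}(D+\ln(1/\delta_0))\big).$$
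Every concept belongs to at least $\binom{n-D}D$ classes, so $u_T=1/\binom{n-D}D$ is a fractional cover. Its total weight is
$$\frac{\binom n{2D}}{\binom{n-D}D}=\frac{\binom nD}{\binom{2D}D}\le\frac{2\sqrt D}{4^D}\binom nD.$$
Theorem 1 with $\alpha=\epsilon/4$ and $\gamma=1/2$ gives the upper bound.

The lower bound uses the change-of-measure method from bandit problems (Mannor & Tsitsiklis, 2004; Kaufmann et al., 2016). Let $h_0\equiv1/2$, and for each set $S$ of $D$ coordinates let
$$h_S(x)=\tfrac12+2\epsilon\prod_{j\in S}x_j.$$
Given a learner with sample complexity $N$, present the indicator vectors $1_S$ in a fixed order, repeating each until the learner predicts. Stop at abstention number $N+1$, before its label is drawn.

Let $N_S$ count the labels at $1_S$. The event that the learner predicts within less than $\epsilon$ of $1/2$ at $1_S$ has probability at least $1-\delta$ under $h_0$, and at most $\delta$ under $h_S$. Among the inputs presented, these two concepts differ only at $1_S$. Writing $\mathrm{kl}$ for the Bernoulli relative entropy, the chain rule and the data processing inequality give
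$$\mathbb E_{h_0}[N_S]\ \mathrm{kl}\big(\tfrac12,\tfrac12+2\epsilon\big)\ge\mathrm{kl}(1-\delta,\delta)=\Omega(\ln(1/\delta)).$$
The divergence on the left is $-\frac12\ln(1-16\epsilon^2)\le11\epsilon^2$. Summing over $S$ and using $\sum_SN_S\le N$ completes the proof. □

For an MDP with $A$ actions, use one such learner for each factor and action, at parameters $(\epsilon/n,\delta/(nA))$, and abstain whenever one of them does. Total variation is subadditive over product distributions. The full transition model is therefore learned to accuracy $\epsilon$ with sample complexity
$$O\left(\frac{n^3A\sqrt D\binom nD}{\epsilon^2}\left(D+\ln\frac{nA}\delta\right)\right).$$
The saving in samples has a computational price, since each learner maintains $\binom n{2D}$ tables.

## 4. Conclusions

The cost of KWIK-learning a union is bounded by the cost of a fractional cover, and for every overlap pattern this is the correct charge for training when the budgets are large and $\delta$ is small. Without overlap, we determined the leading constant of the worst-case sample complexity and the accuracy threshold for the sub-algorithms. For structure learning, overlapping parent sets bring the upper and lower bounds for a single factor within a ratio of $O(D^{3/2})$.

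Three questions remain. Theorem 1 assumes deterministic sub-algorithms because it undoes queries, and we have not extended it to randomized ones. We do not know whether $c=4$ is attainable with general weights and non-binary labels together. Finally, the remaining polynomial gap in Theorem 6 is open.
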